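\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Dm}{D_{\max}}

\title{Bounds on the gain of optimal over constant dilution\\ in a photobioreactor using natural light}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much long term productivity can be gained by varying the dilution rate of a sunlit photobioreactor instead of keeping it at its best constant value. For the simplified day/night model of Grognard, Akhmetzhanov, Masci and Bernard, we prove that the gain never exceeds the factor $\rho T_n/(1-e^{-\rho T_n})$, where $\rho$ is the respiration rate and $T_n$ the length of the night. This constant is exact for every respiration rate, night length and pump capacity. We then give an explicit bound for all scalar models whose gross production is $T$-periodic, bounded, Lipschitz and nondecreasing in the biomass, which includes Beer-Lambert attenuation with photoinhibition. The best constant in this class is $1+\kappa\rho T+o(\rho T)$ for small $\rho T$, with $\kappa\approx0.5422$, and is equivalent to $e^{\rho T-1}$ for large $\rho T$. Without periodicity, one dilution value per day, chosen with knowledge of that day's light, secures a fraction $e^{-2\rho T}$ of the long term productivity of any given control. In contrast, under substrate limitation the gain can approach $3+2\sqrt2$ at the equinox with arbitrarily weak respiration.
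\end{abstract}

\noindent{\bf Key-words:} Optimal control; Biological systems; Performance bounds

\section{Introduction}

Microalgae grown for energy purposes \cite{Chisti} rely on sunlight, so that they produce biomass during the day and lose part of it through respiration at night. Grognard, Akhmetzhanov, Masci and Bernard \cite{GAMB} used Pontryagin's maximum principle to find the dilution strategy that best exploits this cycle in a simplified model. It is bang-bang, bang-singular-bang or constantly maximal. This analysis was extended to concave growth laws in \cite{GAB}.

The simulations in \cite{GAB} also show that much simpler strategies can come very close to the optimum. Likewise, an experiment in which the biomass was adjusted to the daily light cycle gave an efficiency comparable to that of a chemostat \cite{Cuaresma}. On the mathematical side, Gavish and Katriel \cite{GK} characterize the optimal effort for a linear equation with periodic inflow, and compare it numerically with uniform effort. Results on the gain of entrainment, such as \cite{MM}, compare a periodic system with its time-averaged version, whereas here the light stays periodic whatever the control. We know of no earlier bound on the ratio between the optimal productivity and that of the best constant dilution in the models of \cite{GAMB,GAB}.

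The aim of this paper is to determine how large this ratio can be. Under light limitation alone, it turns out to be bounded in terms of respiration and the lengths of the phases, whatever the growth rate, the light intensity and the pump capacity. The bounds hold against all measurable controls, periodic or not. They therefore limit every improvement of the strategies of \cite{GAMB,GAB} within these models. For the simplified model the constant is exact. For general nondecreasing growth laws it is asymptotically exact for both weak and strong respiration.

We first recall the models. We then prove the productivity bounds, successively for the simplified model, for a general light response and for non-periodic light. Finally, we construct the worst cases and show what changes when the substrate is limiting.

\section{Photobioreactor models with light attenuation}

When the substrate is in excess, the biomass $x\ge0$ follows
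\begin{equation}\label{model}
\dot x=f(t,x)-\rho x-ux,\qquad u(t)\in[0,\Dm],
\end{equation}
where $\rho>0$ is the respiration rate, $u$ is the measurable dilution rate, $0<\Dm<\infty$, and $f$ is the gross production. We make the following assumption.

\medskip
\noindent{\bf (A)} The function $f$ is bounded, measurable in $t$, and Lipschitz in $x$ uniformly in $t$. It is nondecreasing in $x$, and $f(t,0)=0$.
\medskip

With Beer-Lambert attenuation, and with the biomass per unit surface measured in units of optical depth, we have
\begin{equation}\label{BL}
f(t,x)=\int_0^x p\big(I_0(t)e^{-\xi}\big)\,d\xi ,
\end{equation}
where $I_0$ is the incident light and $p$ the light response. Assumption (A) holds as soon as $I_0$ is bounded and $0\le p(I)\le \text{const}\cdot I$. The response $p$ need not be monotone, so that photoinhibition is allowed. The \emph{simplified model} solved in \cite{GAMB} is, after scaling the biomass,
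\begin{equation}\label{simple}
f(t,x)=\frac{\mu(t)x}{1+x},
\end{equation}
where we take $\mu\ge0$ bounded and measurable.

Except in Section \ref{weather}, $f$ is $T$-periodic in $t$, and $\av{\cdot}$ denotes the mean over one period. We speak of \emph{step light} when $\mu$ is constant on $[0,\bar T)$ and zero on $[\bar T,T)$, with $0<\bar T<T$, as in \cite{GAMB}. The night then has length $T_n=T-\bar T$.

For a given initial condition, the productivity and the mean dilution of a control are
\[
J(u)=\limsup_{H\to\infty}\frac1H\int_0^H ux\,dt,\qquad
\bar u=\limsup_{H\to\infty}\frac1H\int_0^H u\,dt .
\]
We denote by $J^*$ the supremum of $J(u)$ over all controls and initial conditions, and by $J_c$ the same supremum restricted to constant controls. The \emph{gain} is $J^*/J_c$. We will constantly use the function
\[
\psi(z)=\frac{z}{1-e^{-z}}=1+\frac z2+O(z^2).
\]

\section{Productivity bounds}

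\subsection{Productivity with constant dilution}

The solutions of (\ref{model}) are bounded. For a $T$-periodic control the period map is increasing, so that every solution converges to a $T$-periodic one. In the simplified model, positive solutions satisfy
\[
\frac{d}{dt}(x+\ln x)=\mu-(\rho+u)(1+x),
\]
and a positive periodic solution therefore satisfies
\begin{equation}\label{balance}
\av{(\rho+u)x}=\av{\mu-\rho-u}.
\end{equation}
If the right-hand side is positive, small positive initial values increase over a period, and every positive solution has a positive periodic limit. Otherwise the limit is zero by (\ref{balance}). For $x(0)>0$, the constant dilution $D$ thus has the productivity
\begin{equation}\label{JD}
J_D=D\max\Big\{\frac{\av\mu}{\rho+D}-1,\,0\Big\}.
\end{equation}
When $\av\mu>\rho$, this gives
\begin{equation}\label{Jc}
J_c=\big(\sqrt{\av\mu}-\sqrt\rho\big)^2\qquad\text{if}\quad \Dm\ge\sqrt{\rho\av\mu}-\rho .
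\end{equation}

\subsection{Productivity bound for the simplified model}

In the following result, the constant dilution does not even use more fresh medium than the control with which it is compared.

\begin{theorem}\label{th1}
Consider the simplified model with $\mu$ $T$-periodic and $\av\mu>\rho$. For every control $u$ and every $x(0)>0$, there is a constant $D\in[0,\bar u]$ such that
\[
J(u)\le\psi(\rho T)\,J_D,\qquad\text{and, for step light,}\qquad J(u)\le\psi(\rho T_n)\,J_D .
\]
For any fixed $\rho,T,\bar T,\Dm$, the supremum of $J^*/J_c$ over all step lights is $\psi(\rho T_n)$. For any fixed $\rho,T,\Dm$, its supremum over all periodic $\mu$ is $\psi(\rho T)$.
\end{theorem}

We prove the inequalities here, and their sharpness in Section \ref{sharp1}. We use a verification function, a classical tool \cite{Krotov}, built on an auxiliary periodic orbit.

\medskip
\noindent{\bf Auxiliary orbits: } For $\alpha\in[0,1]$, consider
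\begin{equation}\label{aux}
\frac{\dot w}{w}=\mu(t)\varphi(w)-\rho,\qquad \varphi(w)=\frac{1+\alpha w}{(1+w)^2}.
\end{equation}
The function $\varphi$ decreases strictly from $1$ to $0$. Hence $\ln(w(T)/w(0))$ decreases strictly from $(\av\mu-\rho)T>0$ to $-\rho T$ as $w(0)$ goes from $0$ to $\infty$. There is thus a unique positive periodic solution $w$, and it depends continuously on $\alpha$. For every continuous function $G$, the product $G(w)\dot w/w$ is the derivative of a periodic function, so that
\begin{equation}\label{moment}
\av{\mu\,\varphi(w)G(w)}=\rho\av{G(w)}.
\end{equation}
Put $W=\max w$ and
\[
d(\alpha)=\av{\frac{\mu}{1+w}}-\rho=(1-\alpha)\av{\frac{\mu w}{(1+w)^2}},
\]
where the second equality uses (\ref{moment}) with $G=1$. The function $d$ is continuous and nonnegative, and $d(1)=0$.

\medskip
\noindent{\bf Upper bound for an arbitrary control: } Let $q=x/w$ and $V=q-\alpha\ln q$, which is nonnegative. With $A=1+\alpha w$, $B=1+x$ and $C=1+w$, we have $q-\alpha=(B-A)/w$ and
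\[
\dot V+uq=\alpha u+\frac{\mu}{w}(B-A)\Big(\frac1B-\frac{A}{C^2}\Big).
\]
The arithmetic-geometric mean inequality gives
\[
(B-A)\Big(\frac1B-\frac{A}{C^2}\Big)=1-\frac AB-\frac{AB}{C^2}+\frac{A^2}{C^2}
\le\Big(1-\frac AC\Big)^2=\frac{(1-\alpha)^2w^2}{(1+w)^2}.
\]
Averaging over $[0,H]$, and using $V\ge0$ and $x\le Wq$, we obtain
\[
J(u)\le W\big(\alpha\bar u+(1-\alpha)d(\alpha)\big).
\]
We choose $\alpha=0$ if $d(0)\le\bar u$. Otherwise we choose $\alpha$ such that $d(\alpha)=\bar u$. In both cases $D=d(\alpha)$ belongs to $[0,\bar u]$ and
\begin{equation}\label{upper}
J(u)\le DW .
\end{equation}

\noindent{\bf Lower bound for the constant dilution: } Let $k(w)=(1+w)/(1+\alpha w)$. Taking $G=k$ and $G=(1+w)k$ in (\ref{moment}) gives
\[
\rho+D=\rho\av{k(w)},\qquad \av\mu=\rho\av{(1+w)k(w)}.
\]
Since $k$ is nondecreasing, Chebyshev's integral inequality yields $\av\mu\ge(1+\av w)(\rho+D)$. By (\ref{JD}),
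\begin{equation}\label{lower}
J_D\ge D\av w .
\end{equation}

\noindent{\bf Peak and mean of the auxiliary orbit: } It remains to bound $W/\av w$. If $w(t_0)=W$, then (\ref{aux}) gives $w(t_0+t)\ge We^{-\rho t}$ for $t\ge0$. Hence $\av w\ge W/\psi(\rho T)$.

With step light, $w$ decays at rate $\rho$ during the night. During the day it solves an autonomous equation, so it is monotone, and it increases from $We^{-\rho T_n}$ to $W$. Its mean over the night is $W/\psi(\rho T_n)$. During the day $\varphi(w)$ decreases, so that $\ln w$ is concave and lies above its chord. The mean of $w$ over the day is therefore at least $W/\psi(\rho T_n)$. Together with (\ref{upper}) and (\ref{lower}), this proves both inequalities.\qed

\subsection{Productivity bound for a general light response}

For $R>0$, define $\delta_0=R/(e^R-1)$ and
\begin{equation}\label{K}
K(R)=\sup_{\delta\ge\delta_0}\Big(1+\frac R\delta\Big)\big(1-e^{-R-\delta}\big)^{R/\delta}.
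\end{equation}
Note that $K(R)\le1+R/\delta_0=e^R$.

\begin{theorem}\label{th2}
If $f$ is $T$-periodic and satisfies {\rm(A)}, then $J^*\le K(\rho T)\,J_c$ for every $\Dm$.
\end{theorem}

In the proof we scale time so that $T=1$, and the respiration rate becomes $R=\rho T$. We first justify the restriction to one day that is made in \cite{GAMB}. The argument adapts the classical exchange of crossing trajectories of Aubry-Mather theory \cite{Aubry}.

\begin{lemma}\label{oneday}
The value $J^*$ is attained by a $1$-periodic control and trajectory.
\end{lemma}

\begin{proof}
Every trajectory eventually stays in $[0,M]$, where $M=1+\sup f/R$, and we discard the preceding days. Let $\mathcal X$ be the set of trajectories $x:[0,1]\to[0,M]$, that is, of absolutely continuous functions with
\[
-\Dm x\le\dot x-f(t,x)+Rx\le0\quad\text{a.e.}
\]
This set is equi-Lipschitz, and it is closed under uniform limits, as the integrated inequalities show. It is thus compact. It is also stable under pointwise minima and maxima.

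The functional $Q(x)=\int_0^1(f(t,x)-Rx)\,dt$ is continuous, and the harvest of $x$ is $Q(x)+x(0)-x(1)$. Let $Q^*$ be the maximum of $Q$ under the constraint $x(1)=x(0)$. Given $\varepsilon>0$, the quantity $|x(1)-x(0)|$ is bounded away from zero on the compact set $\{Q\ge Q^*+\varepsilon\}$. Hence there is a constant $C$ such that
\[
Q(x)\le Q^*+\varepsilon+C|x(1)-x(0)|\qquad\text{on }\mathcal X .
\]
Cut a trajectory on $[0,N]$ into $N$ days, and sort the pieces pointwise into $x_1\le\dots\le x_N$. These functions belong to $\mathcal X$, and sorting preserves the sum of the values of $Q$. The lists of initial and final values differ only by the replacement of $x(0)$ with $x(N)$, so that $\sum_i|x_i(1)-x_i(0)|=|x(N)-x(0)|\le M$. The total harvest is therefore at most $N(Q^*+\varepsilon)+(C+1)M$, and $J^*=Q^*$.
\end{proof}

\noindent{\bf Choice of the constant dilution: } For a $1$-periodic function $P$, the periodic solution of $\dot z=P-(R+D)z$ is
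\[
L_D[P](t)=\int_0^\infty P(t-s)e^{-(R+D)s}\,ds ,
\]
and its mean is $\av P/(R+D)$. We may assume $J^*>0$. Let $(x,u)$ be given by Lemma \ref{oneday}, and put $P(t)=f(t,x(t))$. Then
\[
L_0[P]-x=L_0[ux]>0,\qquad x-L_{\Dm}[P]=L_{\Dm}[(\Dm-u)x]\ge0 .
\]
By continuity, there is $\delta\in(0,\Dm]$ such that $z=L_\delta[P]$ satisfies $\min(z-x)=0$. Since $z\ge x$ and $f$ is nondecreasing, $\dot z\le f(t,z)-(R+\delta)z$. The solution of (\ref{model}) with $u=\delta$ that starts from $z(0)$ therefore stays above $z$. With $a=R+\delta$, this gives
\begin{equation}\label{JcP}
J_c\ge\frac\delta a\av P .
\end{equation}

\noindent{\bf Upper bound for the optimal harvest: } We place the origin of time at a point where $z=x$, and put $c=1-e^{-a}$. Then
\[
x(0)=\frac1c\int_0^1P(1-s)e^{-as}\,ds .
\]
For $1\le A\le e^R$, let $\lambda(t)=\max\{1,Ae^{-R(1-t)}\}$ on $[0,1]$. We have $\lambda(0)=1$, $\lambda(1)=A$ and $\dot\lambda\le R\lambda$, so that $\frac{d}{dt}(\lambda x)\le\lambda P-ux$. Integration gives
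\begin{equation}\label{kernel}
J^*\le\int_0^1P(1-s)B(s)\,ds,\qquad B(s)=\max\{1,Ae^{-Rs}\}-\frac{A-1}{c}\,e^{-as}.
\end{equation}
To bound $B$, we use the weighted arithmetic-geometric mean inequality
\begin{equation}\label{young}
e^{-Rs}\le\frac Ra\,\frac{e^{-as}}{\omega}+\frac\delta a\,\omega^{R/\delta}\qquad(\omega>0).
\end{equation}

\noindent{\bf Case $\delta\ge\delta_0$: } We can take $A=1+R/\delta=a/\delta$. Inequality (\ref{young}) with $\omega=c$ gives $Ae^{-Rs}-(A-1)e^{-as}/c\le c^{R/\delta}$. For $s\le1$ we also have
\[
1-\frac{A-1}{c}e^{-as}\le1-\frac R\delta\,\frac{1-c}{c}\le1+\frac R\delta\ln c\le c^{R/\delta}.
\]
Thus $B\le c^{R/\delta}$, and (\ref{JcP}) and (\ref{kernel}) give $J^*\le(a/\delta)c^{R/\delta}J_c\le K(R)J_c$.

\medskip
\noindent{\bf Case $\delta<\delta_0$: } We take $A=e^R$ and $\omega=\psi(R)/\psi(a)$. Then
\[
B(s)=e^R\Big(e^{-Rs}-\frac Ra\,\frac{e^{-as}}\omega\Big)\le e^R\,\frac\delta a\,\omega^{R/\delta},
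\]
so that $J^*\le e^R\omega^{R/\delta}J_c$. The function $\ln\psi$ is concave, its second derivative being $1/(4\sinh^2(z/2))-1/z^2<0$. Hence $\omega^{R/\delta}$ is nondecreasing in $\delta$, and we may replace $\delta$ with $\delta_0$. At $\delta=\delta_0$ we have $a=\psi(R)$, $\omega=c$ and $e^R=a/\delta$, so that the bound is again at most $K(R)J_c$. This proves Theorem \ref{th2}.\qed

\subsection{Productivity bound in a non-periodic environment}\label{weather}

When the light differs from day to day, the natural counterpart of the chemostat is a dilution rate that is set once a day.

\begin{theorem}\label{th3}
Let $f$ satisfy {\rm(A)}, without periodicity, and let $(x,u)$ solve (\ref{model}). There is an admissible control $v$, constant on each interval $[kT,(k+1)T)$, whose trajectory $y$ with $y(0)=x(0)$ satisfies
\[
\int_0^{(N+1)T}vy\,dt\ \ge\ e^{-2\rho T}\int_0^{NT}ux\,dt\qquad\text{for all integers }N\ge1 .
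\]
The value of $v$ on a given day depends only on $x(0)$ and on $f$ and $u$ up to the end of that day.
\end{theorem}

\begin{proof}
Again let $T=1$, $R=\rho T$ and $P(t)=f(t,x(t))$. Let $\dot z=P-(R+v)z$ with $z(0)=x(0)$. On each day in turn, take for $v$ the largest constant in $[0,\Dm]$ that keeps $z\ge x$ throughout the day. The value $0$ always does so. On each day, either $v=\Dm$, or $z=x$ at some time of the closed day. As before, $z$ is a subsolution, so that $y\ge z$. Put
\[
X_k=e^{Rk}x(k),\quad E_k=e^{Rk}(z-x)(k),\quad U_k=\int_k^{k+1}\!e^{Rt}ux\,dt,\quad V_k=\int_k^{k+1}\!e^{Rt}vz\,dt .
\]
The derivative of $e^{Rt}(z-x)$ is $e^{Rt}(ux-vz)$, so that $E_{k+1}=E_k+U_k-V_k$.

We show by induction that $V_k\ge E_k$, or equivalently $E_{k+1}\le U_k$. This holds for $k=0$ since $E_0=0$. If $z=x$ at some time of day $k$, integrating up to that time gives $0\ge E_k-V_k$. Otherwise $v=\Dm$ on that day. Neither $e^{Rt}x$ nor $e^{Rt}z$ decays at a rate larger than $\Dm$. Hence
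\[
E_k\le U_{k-1}\le(e^{\Dm}-1)X_k,\qquad V_k\ge(1-e^{-\Dm})(X_k+E_k)\ge E_k .
\]
Both terms in $V_k=E_k+(U_k-E_{k+1})$ are therefore nonnegative, and
\[
\int_0^{N+1}vz\,dt\ge\sum_{k=0}^Ne^{-R(k+1)}V_k\ge\sum_{k=0}^{N-1}e^{-R(k+2)}U_k\ge e^{-2R}\int_0^Nux\,dt .\qedhere
\]
\end{proof}

\section{Worst-case analysis}

\subsection{The simplified model near washout}\label{sharp1}

We fix a bounded periodic profile $m\ge0$ with $\av m=1$, and vary the intensity $\nu>\rho$ in $\mu=\nu m$. Let $\lambda$ be the periodic solution of $\dot\lambda=\rho(1-m)\lambda$ with $\min\lambda=1$.

\begin{proposition}\label{profile}
In the simplified model, $\liminf_{\nu\downarrow\rho}J^*/J_c\ge1/\av{1/\lambda}$ for every $\Dm>0$. Moreover, $J^*/J_c\le\av\lambda$ whenever $\Dm\ge\sqrt{\rho\nu}-\rho$.
\end{proposition}

\begin{proof}
We concentrate a small effort near one instant, as happens in the linear model of \cite[Theorem 4]{GK}. Let $\nu=\rho+\varepsilon$ and $u=\varepsilon b/2$, where $b\ge0$ is bounded and periodic with $\av b=1$. This control is admissible for small $\varepsilon$. It has a positive periodic trajectory, and $\av{(\rho+u)x}=\varepsilon/2$ by (\ref{balance}).

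Since $\dot x/x$ is bounded, $\max x=O(\varepsilon)$. Then $\dot x/x=\rho(m-1)+O(\varepsilon)$, so that $\lambda x$ is constant up to a factor $1+O(\varepsilon)$. It follows that
\[
x=\frac{\varepsilon\,(1+O(\varepsilon))}{2\rho\,\lambda\av{1/\lambda}},\qquad
J(u)=\frac{\varepsilon^2}{4\rho}\,\frac{\av{b/\lambda}}{\av{1/\lambda}}\,(1+O(\varepsilon)).
\]
By (\ref{Jc}), $J_c=\frac{\varepsilon^2}{4\rho}(1+O(\varepsilon))$. We let $\varepsilon\to0$, and then concentrate $b$ near a point where $\lambda=1$.

For the second statement, every trajectory satisfies
\[
\frac d{dt}(\lambda x)+ux\le\lambda m\Big(\frac{\nu x}{1+x}-\rho x\Big)\le\lambda m\,(\sqrt\nu-\sqrt\rho)^2 .
\]
We conclude with (\ref{Jc}) and the equality $\av{\lambda m}=\av\lambda$, which follows from $\langle\dot\lambda\rangle=0$.
\end{proof}

For step light, $\ln\lambda$ falls linearly from $\rho T_n$ to $0$ during the day and rises back linearly during the night. Thus $1/\av{1/\lambda}=\psi(\rho T_n)$, which tends to $\psi(\rho T)$ as $\bar T\to0$. This completes the proof of Theorem \ref{th1}.

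For any profile, both constants in Proposition \ref{profile} equal $1+\av{\ln\lambda}+O((\rho T)^2)$. The largest gain with $\Dm\ge\sqrt{\rho\nu}-\rho$ is therefore known to first order. For instance, for $m=4\max\{\sin(2\pi t/T),0\}^2$, the minimum of $\lambda$ is at $t=5T/12$ and
\[
\av{\ln\lambda}=\Big(\frac16+\frac{\sqrt3}{4\pi}\Big)\rho T\approx0.30\,\rho T ,
\]
to be compared with $\rho T/4$ for the step that replaces this profile in \cite{GAMB}.

\subsection{General growth laws}

Let $K^*(R)$ be the smallest constant such that $J^*\le K^*(R)J_c$ for all $\Dm$ and all periodic $f$ satisfying (A), with $\rho T=R$. Define
\[
\kappa=\max_{\delta>0}\frac{1+\ln(1-e^{-\delta})}{\delta}\approx0.5422 .
\]
The derivative of this quotient has the sign of $\delta/(e^\delta-1)-1-\ln(1-e^{-\delta})$. This expression is decreasing, positive at $\delta=1$, and tends to $-1$. The maximum is thus attained at a unique $\delta_1>1$.

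\begin{theorem}\label{th4}
For all $R>0$, we have $e^{\psi(R)-1}\le K^*(R)\le K(R)$. Both $K^*(R)$ and $K(R)$ equal $1+\kappa R+o(R)$ as $R\to0$, and $e^{R-1}(1+o(1))$ as $R\to\infty$.
\end{theorem}

In particular, the constant $\psi(\rho T)$ of Theorem \ref{th1} does not extend to all laws satisfying (A). Our examples have one large and one small burst of production per day, and each burst requires a threshold biomass. We take $T=1$.

\begin{lemma}\label{pulses}
Let $s\in(0,1)$, $\delta>0$, $\varepsilon>0$ and $0<j<e^{-Rs}+\varepsilon$, and put $a=R+\delta$. Assume that
\[
\zeta:=\frac{e^{-as}+\varepsilon e^{-a}}{1-e^{-a}}\ <\ \xi:=\frac{e^{-Rs}+(\varepsilon-j)e^{-R}}{1-e^{-R}},
\]
and that either $j<\varepsilon$ or $\varepsilon\ge R/\delta$. Then $K^*(R)\ge\dfrac{ja}{(1+\varepsilon)\delta}$.
\end{lemma}

\begin{proof}
For small $\ell>0$, let $I_1=[1-s,1-s+\ell]$, $I_2=[0,\ell]$ and $I_3=[\ell,2\ell]$. Let $P_i$ be the $1$-periodic function that is constant on $I_i$ and zero on the rest of $[0,1]$, with $\av{P_1}=1$, $\av{P_2}=\varepsilon$ and $\av{P_3}=j$. Put $P=P_1+P_2$ and $x=L_0[P-P_3]$. As $\ell\to0$:
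\begin{itemize}
\item $x(2\ell)\to(e^{-Rs}+\varepsilon-j)/(1-e^{-R})>0$. Since $e^{Rt}x$ decreases on $I_3$ and is nondecreasing on $[2\ell,1+\ell]$, the function $x$ is positive for small $\ell$.
\item $x-L_\delta[P]\to\xi-\zeta>0$ uniformly on $I_2$.
\item $x-L_0[P_1]\to(\varepsilon-j)e^{-R(1-s)}/(1-e^{-R})$ uniformly on $I_1$.
\end{itemize}
We can thus fix $\ell$ and $\eta\in(0,1)$ such that $L_\delta[P]\le\eta x$ on $I_2$ and, if $j<\varepsilon$, $L_0[P_1]\le\eta x$ on $I_1$. Let $\chi$ be $0$ on $[0,\eta]$, $1$ on $[1,\infty)$, and affine in between. The law
\[
f(t,y)=P(t)\,\chi\big(y/x(t)\big)
\]
satisfies (A). The control $u=P_3/x$ is admissible for $\Dm$ large enough, and it has the trajectory $x$. Hence $J^*\ge j$.

Let $z$ be a periodic solution for a constant dilution $D$, so that $z=L_D[f(\cdot,z)]\le L_D[P]$. If $D\le\delta$, then $D\av z\le(1+\varepsilon)\delta/a$. If $D>\delta$, then $z\le\eta x$ on $I_2$, so that $f(\cdot,z)\le P_1$. When $\varepsilon\ge R/\delta$, this gives $D\av z\le1\le(1+\varepsilon)\delta/a$. When $j<\varepsilon$, it gives $z\le L_0[P_1]\le\eta x$ on $I_1$, so that $f(\cdot,z)=0$ and $z=0$. In all cases $J_c\le(1+\varepsilon)\delta/a$.
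\end{proof}

We now prove Theorem \ref{th4}. The inequality $K^*\le K$ is Theorem \ref{th2}.

\medskip
\noindent{\bf Arbitrary $R$: } Take $s=1/R-1/(e^R-1)\in(0,1)$, fix $\varepsilon>0$, and let $j=\delta e^{R(1-s)}/R$. As functions of $\delta$, the quantities $\zeta$ and $\xi$ coincide at $\delta=0$. At that point, $\xi$ and $e^{-as}/(1-e^{-a})$ have the same derivative $-e^{-Rs}/(R(1-e^{-R}))$, and the remaining term of $\zeta$ has a negative derivative. For small $\delta>0$, we therefore have $\zeta<\xi$ and $j<\varepsilon$. We apply Lemma \ref{pulses} and let $\delta\to0$, then $\varepsilon\to0$. This gives $K^*(R)\ge e^{R(1-s)}=e^{\psi(R)-1}$.

\medskip
\noindent{\bf Small $R$: } Take $\delta=\delta_1$, and fix $s$ with $-\ln(1-e^{-\delta})/\delta<s<1$. Let $\varepsilon=R/\delta$ and $j=1-Rs+\varepsilon$. Then $j<e^{-Rs}+\varepsilon$, which implies $\xi>e^{-Rs}$. As $R\to0$, $\zeta$ tends to $e^{-\delta s}/(1-e^{-\delta})<1$. Lemma \ref{pulses} thus applies for small $R$, and gives $K^*(R)\ge j=1+(1/\delta-s)R$. The coefficient $1/\delta-s$ can be taken arbitrarily close to $\kappa$.

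Conversely, $\delta_0\to1$ as $R\to0$. Uniformly in $\delta\ge\delta_0$, the logarithm of the expression in (\ref{K}) is $R(1+\ln(1-e^{-\delta}))/\delta+O(R^2)$. Hence $K(R)\le1+\kappa R+O(R^2)$.

\medskip
\noindent{\bf Large $R$: } With $v=R/\delta$, the expression in (\ref{K}) is at most $(1+v)\exp(-ve^{-R-R/v})$. For $v\le e^{R/2}$, this is at most $1+e^{R/2}$. For $v>e^{R/2}$, with $\beta=\exp(-R-Re^{-R/2})$, it is at most
\[
(1+v)e^{-\beta v}\le e^{\beta-1}/\beta=e^{R-1}(1+o(1)).
\]
Since $\psi(R)\ge R$, this matches the lower bound.\qed

\subsection{Substrate limitation}

All the previous bounds tend to $1$ as $\rho\to0$. We now show that this depends on the excess of substrate, which is used in \cite{GAMB} to eliminate one equation. With the yield coefficient scaled to $1$ and a fixed input concentration $S_{in}$, the unreduced model is
\begin{equation}\label{full}
\left\{\begin{array}{l}
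\dot S=u(S_{in}-S)-h(t)\,g(x)\dfrac{S}{K_S+S},\\[3mm]
\dot x=h(t)\,g(x)\dfrac{S}{K_S+S}-\rho x-ux .
\end{array}\right.
\end{equation}
Here $h$ is $1$ in the light phase and $0$ at night. The function $g$ is $C^2$, concave and nondecreasing, with $g(0)=0$ and $g'(0)=\nu>0$. We define $J^*$ and $J_c$ with initial states in the invariant triangle $S,x\ge0$, $S+x\le S_{in}$. We put $\theta=\bar T/T$ and
\[
\Sigma(\theta)=\frac{(1+\sqrt{1-\theta})^2}{\theta},\qquad\text{so that}\qquad\Sigma(1/2)=3+2\sqrt2 .
\]

\begin{theorem}\label{th5}
Consider (\ref{full}) with $\Dm\ge\nu$. If $\rho=0$, then $J^*\le\Sigma(\theta)J_c$. Conversely, fix $T$, $\bar T$ and $0<C<\Sigma(\theta)$, and let $g(x)=\nu x/(1+x)$. There are $\nu,S_{in},K_S>0$ such that $J^*>CJ_c$ for all sufficiently small $\rho\ge0$.
\end{theorem}

\begin{proof}
Let $c=1-\sqrt{1-\theta}$, so that $\theta=2c-c^2$ and $\Sigma(\theta)=\theta/c^2$. The function
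\[
F(x)=g(x)\,\frac{S_{in}-x}{K_S+S_{in}-x}
\]
is concave on $[0,S_{in}]$, being the product of two nonnegative concave functions of opposite monotonicity. It has an interior maximum point $x^*$, and we put $\gamma=F(x^*)/x^*\le\nu$.

\medskip
\noindent{\bf Upper bound: } Let $\rho=0$. Since $ux\le hF(x^*)-\dot x$, we have $J^*\le\theta F(x^*)$. Now apply $D=c\gamma$ on the invariant line $S+x=S_{in}$, with $x(0)>0$. There $\dot x=hF(x)-Dx$, and $F(x)\ge\gamma x$ for $x\le x^*$. Almost everywhere, the derivative of $\ln\min\{x,x^*\}$ is at least $\gamma-D$ in the light when $x<x^*$, zero when $x\ge x^*$, and at least $-D$ at night.

Let $p_H$ be the fraction of $[0,H]$ spent in the light with $x\ge x^*$. Since $\ln\min\{x,x^*\}$ is bounded above,
\[
(\gamma-D)(\theta-p_H)-D(1-\theta)\le o(1),
\]
that is, $p_H\ge c-o(1)$. Hence $J_c\ge cDx^*=c^2F(x^*)$.

\medskip
\noindent{\bf Example: } For any $\rho\ge0$ and any constant $D$, we have $x\le S_{in}$ and $\dot x\le(\nu h-D)x$. If $D>\theta\nu$, the culture is washed out. Otherwise, let $t_1=DT_n/(\nu-D)\le\bar T$. The harvest of one night is at most $S_{in}$, and $x\le S_{in}e^{-DT_n}$ at the next dawn. Counting time from that dawn, $x\le S_{in}e^{(\nu-D)(t-t_1)}$ on $[0,t_1]$. The harvest of one cycle is therefore at most
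\[
S_{in}\Big(1+\frac{D}{\nu-D}+D(\bar T-t_1)\Big)\le S_{in}\Big(\frac1{1-\theta}+T\,\frac{D(\theta\nu-D)}{\nu-D}\Big).
\]
Since $c^2\nu(\nu-D)-D(\theta\nu-D)=(D-c\nu)^2\ge0$, we obtain $J_c\le S_{in}(c^2\nu+1/T_n)$.

The ratio $F(x^*)/(\nu S_{in})$ does not depend on $\nu$, and it tends to $1$ when $S_{in}\to0$ and $K_S/S_{in}\to0$. Taking $\nu$ large, we can thus fix the parameters so that
\[
\theta F(x^*)>C\,S_{in}(c^2\nu+1/T_n).
\]
For $\rho=0$, the control $u=\gamma h$ has the constant trajectory $(S_{in}-x^*,x^*)$, with productivity $\theta F(x^*)$. In the coordinates $(S+x,x)$ the linearization is triangular, and both Floquet multipliers equal $e^{-\gamma\bar T}<1$. By the implicit function theorem, the same control has a nearby periodic trajectory for small $\rho>0$. It lies in the triangle, because $n=S_{in}-S-x$ is a periodic solution of $\dot n=\rho x-un$ and is thus nonnegative. Its productivity tends to $\theta F(x^*)$ as $\rho\to0$.
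\end{proof}

\section{Conclusions}

Under light limitation alone, the value of a time-varying dilution is capped by respiration. Take the values $\rho=0.07$ per day and $T_n=0.5$ day used in \cite{GAB} for \emph{Isochrysis galbana}. In the simplified model with step light, no control gains more than $1.8\%$ over the best chemostat. Since $K(0.07)\approx1.039$, no control gains more than about $3.9\%$ in any Beer-Lambert model (\ref{BL}) with a periodic daily light profile. The small differences observed numerically in \cite{GAB} therefore do not depend on the growth parameters chosen there. At this respiration rate, a substantially larger gain requires a mechanism outside these periodic models, and substrate limitation is one such mechanism.

We have not determined $K^*(R)$ exactly for intermediate $R$, and we do not claim that the constant of Theorem \ref{th3} is optimal. The examples of Lemma \ref{pulses} are not concave, so that the best constant for the concave laws of \cite{GAB} also remains open. By Theorems \ref{th1} and \ref{th2}, it lies between $\psi(\rho T_n)$ and $K(\rho T)$.

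\begin{thebibliography}{9}

\bibitem{Chisti} Y. Chisti. Biodiesel from microalgae. \emph{Biotechnology Advances}, 25:294--306, 2007.

\bibitem{GAMB} F. Grognard, A.R. Akhmetzhanov, P. Masci and O. Bernard. Optimization of a photobioreactor biomass production using natural light. INRIA Research Report 7378, arXiv:1009.2137, 2010.

\bibitem{GAB} F. Grognard, A.R. Akhmetzhanov and O. Bernard. Periodic optimal control for biomass productivity maximization in a photobioreactor using natural light. INRIA Research Report 7929, arXiv:1204.2906, 2012. Journal version: Optimal strategies for biomass productivity maximization in a photobioreactor using natural light, \emph{Automatica}, 50, 2014.

\bibitem{Cuaresma} M. Cuaresma, M. Janssen, E.J. van den End, C. V\'{\i}lchez and R.H. Wijffels. Luminostat operation: a tool to maximize microalgae photosynthetic efficiency in photobioreactors during the daily light cycle? \emph{Bioresource Technology}, 102, 2011.

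\bibitem{GK} N. Gavish and G. Katriel. Optimal regulation in a periodic environment: insights from a simple model. arXiv:2502.06267, 2025.

\bibitem{MM} R. Massas and M. Margaliot. On the cost of entrainment in protein translation. arXiv:2607.25435, 2026.

\bibitem{Krotov} V.F. Krotov. \emph{Global Methods in Optimal Control Theory}. Marcel Dekker, 1996.

\bibitem{Aubry} S. Aubry and P.Y. Le Daeron. The discrete Frenkel-Kontorova model and its extensions I. \emph{Physica D}, 8:381--422, 1983.

\end{thebibliography}

\end{document}
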